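# A Short Convergence Proof of the Distributed Projection-free Algorithm for Constrained Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yi proposed a distributed Frank-Wolfe algorithm for convex aggregative optimization over time-varying networks, and showed that its objective values converge to the optimum. In this paper we give a short, self-contained proof of their theorem. One argument handles both estimates kept by the agents: a dynamic average tracker is asymptotically exact whenever the increments of its input vanish. Convexity at the new iterate then finishes the proof. No explicit tracking bounds, convolution sums or descent lemma are needed. The step sizes only have to be vanishing and nonsummable, so the original monotonicity and square-summability conditions can be dropped.

**Keywords:** Distributed algorithm, Aggregative optimization, Frank-Wolfe method, Dynamic average tracking, Time-varying graph

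## 1. Introduction

Distributed optimization studies how agents that communicate only with their neighbors can minimize a sum of private costs. Many methods for this task alternate local optimization steps with averaging over the network [1, 2]. When the quantity to be averaged keeps changing, it can be followed by dynamic average tracking [3].

For constrained problems, the Frank-Wolfe (FW) method [4, 5] replaces projection by a linear minimization. Open-loop step sizes for it go back to [6]. With exact gradients, [7, Theorem 3.3] proved convergence for all vanishing nonsummable step sizes. Over a fixed undirected network, [8] analyzed a decentralized version as an FW method with inexact data, and we share that viewpoint.

In aggregative optimization, introduced in [9] and extended to online constrained problems in [10], each cost depends on a local decision and on an aggregate of all decisions. Wang and Yi [11] combined the FW step with two trackers for this problem and proved convergence over time-varying graphs; see also the survey [12]. Theirs is the only proof of this theorem that we know of. Following [13], it expands the first tracking error in transition matrices. It then inserts the resulting bound into a second expansion, and inserts both into the descent lemma. It also imports three results: a geometric mixing estimate [1], a lemma on convolution sums [14], and a lemma on scalar recursions [15].

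Our aim is to prove the same theorem without these expansions or imported results. The contributions are the following.

- Firstly, we prove [11, Theorem 1] from two short lemmas and one proposition, all proved here. The proposition shows that a tracker whose input has vanishing increments is asymptotically exact and has vanishing increments itself. It therefore applies to the second tracker with no further calculation.
- Secondly, the proof needs fewer conditions on the step sizes. With small changes it also covers continuously differentiable data, and gives an $O(1/k)$ rate under the original smoothness assumptions.
- Finally, an example shows that the self-loop convention, which is implicit in [11], cannot be omitted.

The individual tools are known, and our contribution is the shorter route through them. Lemma 1 is a standard fact about consensus [1], and Lemma 2 is a form of the scalar lemma in [15] and [7]. Results like Proposition 1 appear in [2, 3], and we prove it by Doeblin's minorization argument [16]. Using convexity at the new iterate is the idea of the anytime online-to-batch conversion [17, 18], which was applied to FW methods in [19].

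Section 2 states the problem and the assumptions. Section 3 recalls the algorithm and states the theorem, which is proved in Section 4. Section 5 contains the example, and Section 6 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\operatorname{col}$ for stacking vectors, and $a_+=\max\{a,0\}$. Let $\mathcal N=\{1,\dots,N\}$, and let $J$ be the $N\times N$ matrix with all entries $1/N$. An $N\times N$ matrix $A$ acts on $\mathbb R^{Nd}$ as $A\otimes I_d$. For two sequences of vectors,
$$a_k\simeq b_k\quad\text{means}\quad a_k-b_k\to0 .$$
This is an equivalence relation. It is preserved by sums, by multiplication with a bounded sequence of matrices, and by applying maps that have a common Lipschitz constant. These rules do not require $a_k$ or $b_k$ to be bounded.

## 2. Problem Formulation

This section recalls the setting of [11].

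### 2.1. Problem Statement

Agent $i\in\mathcal N$ holds a set $X_i\subset\mathbb R^{n_i}$, a differentiable cost $g_i(x_i,z_i)$ with $z_i\in\mathbb R^d$, and a differentiable map $\phi_i:\mathbb R^{n_i}\to\mathbb R^d$. With $\boldsymbol x=\operatorname{col}(x_1,\dots,x_N)$ and $X=\prod_i X_i$, the problem is
$$
\min_{\boldsymbol x\in X} f(\boldsymbol x)=\sum_{i=1}^N g_i\big(x_i,\delta(\boldsymbol x)\big),\qquad \delta(\boldsymbol x)=\frac1N\sum_{i=1}^N\phi_i(x_i). \tag{1}
$$

Let $g(\boldsymbol x,\boldsymbol z)=\sum_i g_i(x_i,z_i)$, with partial gradients $\nabla_1g$ and $\nabla_2g$. Let $\phi(\boldsymbol x)=\operatorname{col}(\phi_i(x_i))_{i\in\mathcal N}$, and let $\nabla\phi(\boldsymbol x)$ be block diagonal with blocks $\nabla\phi_i(x_i)\in\mathbb R^{n_i\times d}$. Every block of $J\phi(\boldsymbol x)$ equals $\delta(\boldsymbol x)$, so the chain rule reads
$$
\nabla f(\boldsymbol x)=\nabla_1g\big(\boldsymbol x,J\phi(\boldsymbol x)\big)+\nabla\phi(\boldsymbol x)\,J\,\nabla_2g\big(\boldsymbol x,J\phi(\boldsymbol x)\big). \tag{2}
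$$

**Assumption 1.**
(a) Each $X_i$ is nonempty, convex and compact.
(b) The function $f$ is convex on $X$, and $\nabla f$ is Lipschitz on $X$.

**Assumption 2.**
(a) $\nabla_1g(\boldsymbol x,\cdot)$ is Lipschitz on $\mathbb R^{Nd}$, with a constant independent of $\boldsymbol x\in X$.
(b) $\nabla_2g$ is Lipschitz on $X\times\mathbb R^{Nd}$.
(c) Each $\nabla\phi_i$ is bounded on $X_i$.
(d) Each $\phi_i$ is Lipschitz on $X_i$.

We write $D$ for the diameter of $X$, and fix a minimizer $\boldsymbol x^\star$ of (1).

### 2.2. Graph theory

At time $k$ the network is a directed graph $\mathcal G_k=(\mathcal N,\mathcal E_k)$, where $(j,i)\in\mathcal E_k$ means that agent $i$ has access to the estimates of agent $j$. Each agent is its own neighbor, so $(i,i)\in\mathcal E_k$. The weight matrix $W_k=[w_{ij,k}]$ has $w_{ij,k}=0$ when $(j,i)\notin\mathcal E_k$.

**Assumption 3.**
(a) Every $W_k$ is doubly stochastic.
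(b) There is $\eta\in(0,1)$ such that $w_{ij,k}\ge\eta$ whenever $(j,i)\in\mathcal E_k$.
(c) There is an integer $B\ge1$ such that $(\mathcal N,\mathcal E_{k+1}\cup\dots\cup\mathcal E_{k+B})$ is strongly connected for every $k\ge0$.

The self-loops are not written out in [11], but they are a hypothesis of the mixing estimate that it quotes from [1]. Section 5 shows that the theorem is false without them.

We need only the following consequence of connectivity.

**Lemma 1.** *Let Assumption 3 hold and put $T=NB$. For every $k\ge1$, all entries of $P_k=W_{k+T-1}\cdots W_k$ are at least $\eta^T$.*

**Proof.** Fix $j$ and put $S_k=\{j\}$. For $t\ge k$, let $S_{t+1}$ be the set of agents that receive an edge of $\mathcal E_t$ from $S_t$. The self-loops give $S_t\subseteq S_{t+1}$. If $S_t\ne\mathcal N$, then an edge leaves $S_t$ at one of the times $t,\dots,t+B-1$, so $S_{t+B}$ is strictly larger than $S_t$. Hence $S_{k+T}=\mathcal N$. Thus every $i$ is reached from $j$ by a walk that uses one edge at each time $k,\dots,k+T-1$. This walk contributes at least $\eta^T$ to $[P_k]_{ij}$. ∎

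## 3. Algorithm and Main Results

This section recalls the method of [11] and states the convergence theorem.

### 3.1. Distributed Projection-free Algorithm

Agent $i$ stores a decision $x_{i,k}$, an estimate $v_{i,k}$ of the aggregate, and an estimate $y_{i,k}$ of the average gradient with respect to the aggregate. Bold letters denote the stacked vectors.

**Algorithm 1** (Wang and Yi [11]).

*Initialize:* $\boldsymbol x_0\in X$, $\boldsymbol v_0=\phi(\boldsymbol x_0)$ and $\boldsymbol y_0=\nabla_2g(\boldsymbol x_0,\boldsymbol v_0)$. For $k=0,1,\dots$, perform the following two steps.

*Consensus:* $\hat{\boldsymbol v}_{k+1}=W_k\boldsymbol v_k$ and $\hat{\boldsymbol y}_{k+1}=W_k\boldsymbol y_k$.

*Strategy update:*
$$\boldsymbol p_k=\nabla_1g(\boldsymbol x_k,\hat{\boldsymbol v}_{k+1})+\nabla\phi(\boldsymbol x_k)\hat{\boldsymbol y}_{k+1}, \tag{3}$$
$$\boldsymbol s_k\in\operatorname*{argmin}_{\boldsymbol s\in X}\langle\boldsymbol p_k,\boldsymbol s\rangle,\qquad \boldsymbol x_{k+1}=(1-\gamma_k)\boldsymbol x_k+\gamma_k\boldsymbol s_k, \tag{4}$$
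$$\boldsymbol v_{k+1}=\hat{\boldsymbol v}_{k+1}+\phi(\boldsymbol x_{k+1})-\phi(\boldsymbol x_k), \tag{5}$$
$$\boldsymbol y_{k+1}=\hat{\boldsymbol y}_{k+1}+\nabla_2g(\boldsymbol x_{k+1},\boldsymbol v_{k+1})-\nabla_2g(\boldsymbol x_k,\boldsymbol v_k). \tag{6}$$

Since $X$ is a product, the linear problem in (4) splits into one local problem per agent. Ties may be broken arbitrarily.

**Assumption 4.** The step sizes satisfy $\gamma_k\in[0,1]$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

In [11] the step sizes lie in $[0,1]$ and are nonincreasing, nonsummable and square-summable. They therefore satisfy Assumption 4, and the next statement contains [11, Theorem 1].

**Theorem 1.** *Under Assumptions 1–4, the iterates of Algorithm 1 satisfy*
$$\lim_{k\to\infty}f(\boldsymbol x_k)=f(\boldsymbol x^\star).$$

## 4. Proof of Main Result

We begin with a scalar lemma, which serves for both the tracking error and the optimality gap.

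**Lemma 2.** *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\lambda_k)a_k+\lambda_k\varepsilon_k$, where $\lambda_k\in[0,1]$, $\sum_k\lambda_k=\infty$ and $\varepsilon_k\to0$. Then $a_k\to0$.*

**Proof.** Fix $\varepsilon>0$. For all large $k$ we have $\varepsilon_k\le\varepsilon$, and so
$$(a_{k+1}-\varepsilon)_+\le(1-\lambda_k)(a_k-\varepsilon)_+\le \exp(-\lambda_k)\,(a_k-\varepsilon)_+ .$$
Since $\sum_k\lambda_k=\infty$, we get $(a_k-\varepsilon)_+\to0$. As $\varepsilon$ is arbitrary, $a_k\to0$. ∎

The updates (5) and (6) have the same form, and we treat them together.

**Proposition 1.** *Let Assumption 3 hold, and let $\boldsymbol u_k,\boldsymbol r_k\in\mathbb R^{Nd}$ satisfy*
$$\boldsymbol u_0=\boldsymbol r_0,\qquad \boldsymbol u_{k+1}=W_k\boldsymbol u_k+\boldsymbol r_{k+1}-\boldsymbol r_k .$$
*If $\boldsymbol r_{k+1}\simeq\boldsymbol r_k$, then $\boldsymbol u_{k+1}\simeq W_k\boldsymbol u_k\simeq\boldsymbol u_k\simeq J\boldsymbol r_k$.*

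**Proof.** Put $\boldsymbol e_k=\boldsymbol u_k-J\boldsymbol r_k$. Double stochasticity gives $W_kJ=JW_k=J$. Hence
$$\boldsymbol e_{k+1}=W_k\boldsymbol e_k+(I-J)(\boldsymbol r_{k+1}-\boldsymbol r_k)\simeq W_k\boldsymbol e_k . \tag{7}$$
Since $\boldsymbol e_0=(I-J)\boldsymbol r_0$ and $J(I-J)=0$, the equality in (7) gives $J\boldsymbol e_k=0$ for all $k$.

Let $\lambda=\eta^T\in(0,1)$. Applying (7) $T$ times, we obtain
$$\boldsymbol e_{k+T}\simeq P_k\boldsymbol e_k=(P_k-\lambda J)\boldsymbol e_k .$$
For $k\ge1$ the matrix $P_k-\lambda J$ has nonnegative entries by Lemma 1, and its rows sum to $1-\lambda$. Therefore
$$\|\boldsymbol e_{k+T}\|_\infty\le(1-\lambda)\|\boldsymbol e_k\|_\infty+o(1). \tag{8}$$
Lemma 2 with constant $\lambda_k=\lambda$, applied along each residue class modulo $T$, gives $\boldsymbol e_k\to0$.

Thus $\boldsymbol u_k\simeq J\boldsymbol r_k$. Multiplying by $W_k$ gives $W_k\boldsymbol u_k\simeq J\boldsymbol r_k$, and the recursion gives $\boldsymbol u_{k+1}\simeq W_k\boldsymbol u_k$. ∎

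**Proof of Theorem 1.** We first show that $\boldsymbol p_k$ is asymptotically the true gradient. By (4), the iterates stay in $X$ and $\|\boldsymbol x_{k+1}-\boldsymbol x_k\|\le\gamma_kD$. So $\boldsymbol x_{k+1}\simeq\boldsymbol x_k$, and $\phi(\boldsymbol x_{k+1})\simeq\phi(\boldsymbol x_k)$ by Assumption 2(d). Proposition 1 applied to (5) gives
$$\boldsymbol v_{k+1}\simeq\hat{\boldsymbol v}_{k+1}\simeq\boldsymbol v_k\simeq J\phi(\boldsymbol x_k). \tag{9}$$
In particular, $\nabla_2g(\boldsymbol x_{k+1},\boldsymbol v_{k+1})\simeq\nabla_2g(\boldsymbol x_k,\boldsymbol v_k)$ by Assumption 2(b). Proposition 1 therefore applies to (6) as well, and together with (9) it gives
$$\hat{\boldsymbol y}_{k+1}\simeq J\nabla_2g(\boldsymbol x_k,\boldsymbol v_k)\simeq J\nabla_2g\big(\boldsymbol x_k,J\phi(\boldsymbol x_k)\big). \tag{10}$$
Substitute (9) and (10) into (3), using Assumptions 2(a) and 2(c), and compare with (2). This yields the first relation in
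$$\boldsymbol p_k\simeq\nabla f(\boldsymbol x_k)\simeq\nabla f(\boldsymbol x_{k+1}), \tag{11}$$
and the second follows from Assumption 1(b).

Now put $h_k=f(\boldsymbol x_k)-f(\boldsymbol x^\star)\ge0$. Convexity at $\boldsymbol x_{k+1}$ gives
$$h_{k+1}-h_k\le\langle\nabla f(\boldsymbol x_{k+1}),\boldsymbol x_{k+1}-\boldsymbol x_k\rangle,\qquad h_{k+1}\le\langle\nabla f(\boldsymbol x_{k+1}),\boldsymbol x_{k+1}-\boldsymbol x^\star\rangle .$$
Add these inequalities with weights $1-\gamma_k$ and $\gamma_k$. By (4), we have $\boldsymbol x_{k+1}-(1-\gamma_k)\boldsymbol x_k=\gamma_k\boldsymbol s_k$ and $\langle\boldsymbol p_k,\boldsymbol s_k-\boldsymbol x^\star\rangle\le0$. Hence
$$h_{k+1}-(1-\gamma_k)h_k\le\gamma_k\langle\nabla f(\boldsymbol x_{k+1}),\boldsymbol s_k-\boldsymbol x^\star\rangle\le\gamma_kD\,\|\nabla f(\boldsymbol x_{k+1})-\boldsymbol p_k\|. \tag{12}$$
The last norm tends to zero by (11), so Lemma 2 gives $h_k\to0$. ∎

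The same argument has two further consequences.

**Remark 1 (continuous gradients suffice).** Assumption 2 and the Lipschitz condition on $\nabla f$ may be replaced by continuous differentiability of all $g_i$ and $\phi_i$. Indeed, $\phi$ is then uniformly continuous on $X$, so (9) holds and shows that $\boldsymbol v_k$ and $\hat{\boldsymbol v}_k$ are bounded. All later arguments of $\nabla_1g$, $\nabla_2g$ and $\nabla f$ thus lie in compact sets, where these maps are uniformly continuous and preserve $\simeq$. Since $\nabla\phi$ is also bounded on $X$, the rest of the proof is unchanged.

**Remark 2 (a rate).** Under Assumptions 1–3, the choice $\gamma_k=2/(k+2)$ gives $h_k=O(1/k)$, the order known in the settings of [5, 8]. To see this, read $a_k\simeq b_k$ as $a_k-b_k=O(1/k)$ throughout. Only the two uses of Lemma 2 change.

- By (8), $m_k=k\|\boldsymbol e_k\|_\infty$ satisfies $m_{k+T}\le(1-\lambda)(1+T/k)m_k+O(1)$. The coefficient is eventually below $1-\lambda/2$, so $m_k$ is bounded.
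- Multiplying (12) by $(k+1)(k+2)$ gives $(k+1)(k+2)h_{k+1}\le k(k+1)h_k+O(1)$. Summing gives $k(k+1)h_k=O(k)$.

## 5. Numerical Example

The following example, which can be computed by hand, explains the self-loop convention. Take $N=2$, $X_i=[0,1]$, $\phi_i(x_i)=x_i$, and
$$g_1(x_1,z)=x_1+2z,\qquad g_2(x_2,z)=x_2-2z,\qquad W_k=\begin{pmatrix}a&1-a\\1-a&a\end{pmatrix},\quad 0\le a\le\tfrac12 .$$
Then $f(\boldsymbol x)=x_1+x_2$ has minimum $0$, and Assumptions 1 and 2 hold. Since $\nabla_2g=(2,-2)^\top$ is constant, (3) and (6) give
$$\boldsymbol p_k=(1,1)^\top+(2a-1)^{k+1}(2,-2)^\top .$$

If $a>0$, then $\boldsymbol s_k=0$ for large $k$. From then on $f(\boldsymbol x_{k+1})=(1-\gamma_k)f(\boldsymbol x_k)$, which tends to zero as Theorem 1 asserts.

If $a=0$, there are no self-loops, although conditions (a)–(c) of Assumption 3 still hold. Now $\boldsymbol s_k$ alternates between $(1,0)^\top$ and $(0,1)^\top$. Starting from $\boldsymbol x_0=(\tfrac12,\tfrac12)^\top$, we get $f(\boldsymbol x_k)=1$ for every $k$, whatever the step sizes.

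No case covered by the argument of [11] is lost through this convention. We use self-loops only to obtain, for some $T$, a uniform positive lower bound $\lambda$ on the entries of $P_k$. The mixing estimate in [11, Lemma 1] states that $|[P_k]_{ij}-1/N|\le\theta\beta^{T-1}$ for every window length $T$, with constants $\theta>0$ and $\beta\in(0,1)$. Whenever that estimate holds, our proof applies with $T$ large and $\lambda=1/(2N)$.

## 6. Conclusions

We have given a short, self-contained proof of the convergence theorem of Wang and Yi, under weaker conditions on the step sizes. Vanishing steps make both trackers asymptotically exact, and nonsummable steps then drive the optimality gap to zero. Proposition 1 does not depend on the FW update, so it may also shorten the analysis of other tracking methods with diminishing steps.
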